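# The Worst-Case Number of Subsets in Partitioned Gain–Phase Stability Criteria for Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized stability criteria become less conservative when different converters may satisfy different local requirements. Cifelli and Anta recently split the converters into a gain subset and a phase subset, and noted that more subsets can be used, up to one per converter. This paper determines how many subsets are needed, in the worst case, within their framework of sign-constrained quadratic multipliers. We construct a uniform line with $n$ converters, all but two identical, that is certified by converter-wise phase bounds with margin $\epsilon\le\pi/12$. Every certificate made of gain and phase bounds needs at least $1+(n-1)(\sec(\pi/3-\epsilon)-1)$ subsets. This exceeds $0.74n$ at a margin of $5^\circ$, and forces $n$ subsets at small margins. We then show that, on every sectorial network, any number of phase subsets with margin $\epsilon$ can be replaced by $\lceil3\pi\sqrt\Gamma/\epsilon\rceil$ fixed disc requirements, where $\Gamma\ge1$ is a numerical-range bound on the loop gain. For $\Gamma\ge60$ and $\epsilon\le\pi/12$, the resulting order $\min\{n,\sqrt\Gamma/\epsilon\}$ is optimal, even if each subset receives a full matrix multiplier.

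## I. Introduction

Grids with many converters need stability conditions that each manufacturer can test without the models of the other units. For use in a grid code, these conditions should also be few. A short list of requirements can be published and type-tested, whereas a separate requirement for every bus cannot.

The decentralized gain and phase criteria of [2], [3] impose one requirement on all converters at each frequency. Recent work reduces their conservatism by optimizing a common matrix multiplier [4], [5]. At the other extreme, the framework of [6] admits a different multiplier at every bus. Cifelli and Anta [1] take an intermediate position, with a gain bound for grid-following units and a phase bound for grid-forming units. Their Remark 1 observes that the construction extends to any number of subsets, up to the number of devices.

This leaves open how fine the partition must be. One might hope that a few subsets, such as one per technology, recover most of what converter-wise requirements can certify. Limits caused by restricted information about the subsystems are studied in [7], but we know of no earlier bound on the number of distinct requirements.

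This paper gives such bounds. They hold at a fixed frequency, for multipliers with the sign constraints used in [1].

First, we show that the extreme case of one subset per device can be unavoidable for gain and phase requirements. The example has three converter models, a uniform $R/X$ ratio and a loop gain independent of $n$. Second, we show that disc requirements remove the dependence on $n$: on any sectorial network, $O(\sqrt\Gamma/\epsilon)$ of them replace all phase subsets with margin $\epsilon$ and loop gain at most $\Gamma$. Third, for $\Gamma\ge60$ and $\epsilon\le\pi/12$, we prove a lower bound of order $\min\{n,\sqrt\Gamma/\epsilon\}$ against full matrix multipliers. Finally, for reciprocal sectorial networks and converter gains in a bounded range, we extend the square-root upper bound to all converter-wise scalar multipliers that hold with a margin.

The proofs adapt several known ideas. The lower bounds use the real quadratic form of a complex symmetric matrix, as in the min–max theorem of [9], and a Cauchy–Schwarz step from the theory of phase transitions [10]. The upper bounds use the dualization lemma [11], the integral formula for operator means [12], and the averaging of an element with its inverse in a convex cone [13]. That diagonal scalings are unnecessary for reciprocal matrices was shown for gain bounds in [14].

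## II. Gain, Phase and Disc Requirements

For a square matrix $A$, let $\operatorname{He}A=(A+A^*)/2$, let $\overline\sigma(A)$ be the largest singular value, and let $d(A)$ be the distance from the numerical range $W(A)$ to the origin. The matrix is sectorial when $d(A)>0$. Since $W(A)$ is convex, we then have $\operatorname{He}(e^{j\vartheta}A)\succeq d(A)I$ for some $\vartheta$.

### A. Certificates as Quadratic Constraints

At a fixed frequency, let $J_i=J_{C_i}(j\omega)\in\mathbb C^{2\times2}$ be the admittance of converter $i$, and let $Y=\mathbf J_{net}(j\omega)\in\mathbb C^{2n\times2n}$ be the invertible network admittance. Both are taken after any frame transformation.

A *requirement* is a triple $x=(A,M,B)$ of $2\times2$ matrices with $A,B\succeq0$. A converter $J$ *meets* it if
$$F_x(J):=A+2\operatorname{He}(MJ)-J^*BJ\succ0. \tag{1}$$
Put $q_x(v,w)=-v^*Av+2\operatorname{Re}(v^*Mw)+w^*Bw$. Let $\mathcal K(Y)$ be the closed convex cone of tuples $(x_i)$ such that
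$$\sum_i q_{x_i}\big(v_i,(Yv)_i\big)\ge0\qquad\forall v\in\mathbb C^{2n}. \tag{2}$$
A *certificate* is a tuple in $\mathcal K(Y)$ such that each $J_i$ meets $x_i$. The next result is [1, Thm. II.2] for block-diagonal multipliers; see also [8].

**Theorem II.1 (Quadratic Constraint Criterion).** *Let the $J_{C_i}$ and $\mathbf J_{net}^{-1}$ be real, rational, proper and stable. If a certificate exists at every $\omega\in[0,\infty]$, the interconnection is stable.*

Positive multiples of a requirement impose the same condition on a converter. We therefore place two converters in the same *subset* when their requirements are positive multiples of each other. Thus every converter keeps a free weight in (2), which can only strengthen a lower bound.

A requirement is *scalar*, and is written $(a,z,b)$, if it equals $(aI,zI,bI)$. Up to positive multiples, we use three types:

- A *gain* requirement $(\gamma,0,1/\gamma)$ states that $\overline\sigma(J)<\gamma$.
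- A *phase* requirement $(0,e^{j\theta},0)$ states that $\operatorname{He}(e^{j\theta}J)\succ0$.
- A *disc* requirement $(0,e^{j\theta},b)$, with $b>0$, states that $2\operatorname{He}(e^{-j\theta}J^{-1})\succ bI$. It bounds a rotated passivity index of the converter impedance.

The criterion of [1, Thm. IV.1] uses at most one gain subset and one phase subset.

### B. Margin and Loop Gain

A converter that meets a scalar requirement does so with *margin* $\epsilon\in(0,\pi/2)$ if
$$v^*F_x(J)v\ge\sin\epsilon\,\big(a\|v\|^2+2|z|\,|v^*Jv|+b\|Jv\|^2\big)\qquad\forall v. \tag{3}$$
For a phase requirement, this says that the phases of $e^{j\theta}J$ lie in $[-\frac\pi2+\epsilon,\frac\pi2-\epsilon]$. For a gain requirement, it gives $\overline\sigma(J)<\gamma e^{-\epsilon}$, because $\operatorname{artanh}(\sin\epsilon)>\epsilon$. A certificate has margin $\epsilon$ if every converter does.

The *loop gain* of a sectorial converter on a sectorial network is $1/\big(d(Y)\,d(J_i^{-1})\big)$. When $Y\succ0$ and $J_i$ is a multiple of the identity, it equals the usual small-gain product $\overline\sigma(J_i)\,\overline\sigma(Y^{-1})$.

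## III. A Transmission Corridor with a Converter-Wise Certificate

Throughout Sections III and IV, fix
$$N=n-1\ge2,\qquad g\ge10,\qquad 0<\epsilon\le\pi/12,\qquad\omega_\star>0.$$
Consider a uniform RL line between two infinite buses at positions $\pm3$. Converter $i\in\{0,\dots,N\}$ is connected at $\xi_i=2i/N-1$. The end converters have ratings $S_0=S_N=1$, and the interior ones have $S_i=2/N$.

As in [2], we weight all admittances by the line impedance per unit length and normalize by the ratings. No loop shift is applied. With $S=\operatorname{diag}(S_i)$, the network becomes the constant matrix $Y=(S^{-1/2}LS^{-1/2})\otimes I_2$, where
$$V^*LV=\frac N2\sum_{i=1}^N|V_i-V_{i-1}|^2+\frac{|V_0|^2+|V_N|^2}{2}. \tag{4}$$
Bus $i$ sees the impedances $3+\xi_i$ and $3-\xi_i$ in parallel. Hence
$$(L^{-1})_{ii}=\frac{9-\xi_i^2}{6},\qquad d(Y)\ge\frac1{\operatorname{tr}(SL^{-1})}\ge\frac16. \tag{5}$$

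The converters are the stable lead or lag systems
$$J_{C_i}(s)=g\left(\frac{r_is+\omega_\star}{s+r_i\omega_\star}\right)^2I_2,\qquad r_i=\tan\frac{\pi+\alpha_i}{4},$$
with $\alpha_0=-\alpha_N=5\pi/6-\epsilon$. Let $\theta_i=2\arctan(\xi_i/\sqrt3)$, which increases from $-\pi/3$ to $\pi/3$. We use two choices for the interior converters:

- *Fleet A:* $\alpha_i=0$. The interior converters are identical voltage sources behind an RL impedance.
- *Fleet B:* $\alpha_i=-\theta_i+(-1)^i(\pi/2-\epsilon)$.

**Proposition III.1 (Converter-wise certificate).** *For both fleets, the phase requirements $(0,e^{j\theta_i},0)$ form a certificate with margin $\epsilon$ at every frequency, so the system is stable. At $\omega_\star$ we have $J_i=ge^{j\alpha_i}I_2$, and every loop gain is at most $6g$.*

*Proof.* See Appendix A. ∎

This certificate works for arbitrarily large $g$, but it has $n$ subsets. We next ask how many of them can be merged.

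## IV. Lower Bounds on the Number of Subsets

### A. A Necessary Condition on the Requirements

Take any certificate at $\omega_\star$, possibly with matrix requirements. For each subset, choose a representative requirement and let $(a,z,b)$ be the $(1,1)$ entries of its three matrices. Increase $b$ by a small $\eta>0$, and put $f(y)=a+2\operatorname{Re}(zy)-b|y|^2$. By (1), $f(ge^{j\alpha_i})>0$ for each member $i$ of the subset.

The set $\{f\ge0\}$ is a disc with center $\bar z/b$. We denote it by $D_i$, and the function by $f_i$, for each member $i$. Thus $D_i$ contains $0$ and $ge^{j\alpha_i}$, and it depends only on the subset of $i$.

Suppose $(LV)_i=-S_iy_iV_i$ for some $V\ne0$, with each $y_i$ interior to $D_i$. For $v_i=\sqrt{S_i}\,(V_i,0)^T$, the sum in (2) is at most $-\sum_i\kappa_iS_if_i(y_i)|V_i|^2<0$, where the $\kappa_i>0$ are the weights. This is impossible, so
$$\det\big(L+\operatorname{diag}(S_iy_i)\big)\ne0\qquad\text{whenever all }y_i\in\operatorname{int}D_i. \tag{6}$$
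If $D_i$ has center $c_i$ and radius $R_i$, define
$$P_i(h)=\max_{y\in D_i}\operatorname{Re}\big[-y(1+jh)^2\big]=R_i(1+h^2)-\operatorname{Re}\big[c_i(1+jh)^2\big]\ge0. \tag{7}$$

**Proposition IV.1 (Energy inequality).** *Let $L$ be real, symmetric and positive definite, and let $S_i>0$. If closed discs $D_i\ni0$ of positive radius satisfy (6), there is a real vector $h$ such that*
$$h^TLh+\sum_iS_iP_i(h_i)\le\mathbf 1^TL\mathbf 1. \tag{8}$$

*Proof.* See Appendix B. ∎

The first term in (8) forces $h$ to vary slowly along the line. The second pulls $h_i$ towards a value fixed by the subset of $i$. To quantify this conflict, put $\phi=\pi/3-\epsilon$, $t=\tan(\phi/2)$ and
$$E=\frac N2\sum_{i=1}^N(h_i-h_{i-1})^2,\qquad\delta=(t-h_N)^++(t+h_0)^+.$$
For a sequence $(u_i)$, write $\langle u\rangle=\frac2N\sum_{i=1}^{N-1}u_i$. In particular, $\langle P\rangle$ refers to the values $P_i(h_i)$.

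**Proposition IV.2 (Bounds for the corridor).** *For both fleets, $h_N-h_0\ge2t-\delta$ and*
$$E+\langle P\rangle+(g/2-t)\,\delta\le1-t^2, \tag{9}$$
$$\langle P\rangle+(g/2-3t)\,\delta\le1-3t^2. \tag{10}$$
*In particular, $E\le0.83$, $\delta\le0.15$, $\langle P\rangle\le2.31\epsilon$ and $h_N-h_0\ge0.678$.*

*Proof.* See Appendix C. ∎

### B. Gain and Phase Subsets

**Theorem IV.3 (Linear Lower Bound).** *For either fleet, suppose that a certificate at $\omega_\star$ has $k$ subsets, each with a gain or a phase requirement. Then*
$$k\ge1+(n-1)\big(\sec(\pi/3-\epsilon)-1\big). \tag{11}$$
*In particular, $k=n$ if $\epsilon\le1/(4n)$.*

*Proof.* At a gain bus, $D_i$ is centered at the origin and $R_i\ge g$, so $P_i\ge g$. By (8), the end buses have $P_i(h_i)\le1$, and they are therefore phase buses. If there are $m$ gain buses, then $\langle P\rangle\ge2gm/N$.

At a phase bus with angle $\theta$, we have $c_i=e^{-j\theta}/\eta$ and $R_i=1/\eta$, so
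$$P_i(h_i)=\eta^{-1}(1+h_i^2)\big(1-\cos(2\arctan h_i-\theta)\big).$$
Let $\eta\to0$. By (8), the vectors $h$ and the values $P_i(h_i)$ stay bounded. Any limit point $h$ is therefore constant on each phase subset. It satisfies (9) with $2gm/N$ in place of $\langle P\rangle$.

This vector takes at most $k+m$ values. Each gap between consecutive values is crossed by some step $h_i-h_{i-1}$. The square of a step is at least the sum of the squares of the gaps it crosses. With $u=(k+m-1)/N$ and $\mu=(1-t^2)/t=2\cot\phi\le2$, the Cauchy–Schwarz inequality gives
$$E\ge\frac{(h_N-h_0)^2}{2u}\ge\mu(2t-\delta)-\frac{\mu^2u}{2}.$$
Substituting in (9), whose right-hand side is $\mu t$, we obtain
$$\mu t+\Big(2g-\frac{\mu^2}2\Big)\frac mN+\Big(\frac g2-t-\mu\Big)\delta\le\frac{\mu^2}{2}\cdot\frac{k-1}{N}.$$
Both brackets are positive. Hence $(k-1)/N\ge2t/\mu=\sec\phi-1$, which is (11).

Finally, $\sec\phi\ge2-2\sqrt3\,\epsilon$. For $\epsilon\le1/(4n)$, the right-hand side of (11) thus exceeds $n-1$. ∎

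For fleet A, the theorem forces identical converters into different subsets. It already applies at $g=10$, where the loop gain is at most 60 for every $n$.

### C. Subsets with Matrix Multipliers

A general requirement holds $h_i$ near a given value, but need not fix it. The counting step is then replaced by the following estimate.

**Proposition IV.4 (Counting estimate).** *Let $u_0,\dots,u_N$ be real, with $u_N>u_0$ and $\frac N2\sum_i(u_i-u_{i-1})^2\le\mathcal E$. Let $\mathcal C\subset\mathbb R$ be a nonempty closed set with at most $k$ points in $[u_0,u_N]$, and put $\rho_i=\operatorname{dist}(u_i,\mathcal C)$. Then*
$$\frac1{k+1}\le\frac{9\,\mathcal E}{2(u_N-u_0)^3}\left(\langle\rho\rangle+\frac{\sqrt{2\mathcal E}}{2N}\right). \tag{12}$$

*Proof.* See Appendix D. ∎

**Theorem IV.5 (Square-Root Lower Bound).** *Suppose that a certificate at $\omega_\star$ has $k$ subsets, with any requirements of the form (1). Then*
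$$\frac1{k+1}\le26\sqrt{\frac\epsilon g}+\frac8N\qquad\text{for fleet A}, \tag{13}$$
$$\frac1{k+1}\le111\left(\frac\epsilon{\sqrt g}+\frac1N\right)\qquad\text{for fleet B}. \tag{14}$$

*Proof.* Consider fleet A and an interior bus. By (7), $P_i$ is a nonnegative quadratic polynomial with leading coefficient $R_i+\operatorname{Re}c_i$. This coefficient is at least $g$, since $g\in D_i$.

Let $\mathcal C$ consist of the minimizers of these polynomials, at most one per subset, and take $u=h$. Then $P_i(h_i)\ge g\rho_i^2$, so
$$\langle\rho\rangle\le\sqrt{2\langle\rho^2\rangle}\le\sqrt{2\langle P\rangle/g}\le2.15\sqrt{\epsilon/g}.$$
With $\mathcal E=0.83$ and $h_N-h_0\ge0.678$, the first factor in (12) is at most 12. This gives (13).

For fleet B, take $u_i=2\arctan h_i$, so that $(1+jh_i)^2=(1+h_i^2)e^{ju_i}$. The map $2\arctan$ is increasing and 2-Lipschitz. We may therefore use $\mathcal E=3.32$, and
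$$1.27\le2\phi-2\delta\le u_N-u_0<2\pi.$$
Let $\mathcal C$ be the union of the sets $-\arg c_i+2\pi\mathbb Z$, with $\arg0=0$. It has at most $k$ points in $[u_0,u_N]$. Since $|c_i|\le R_i$,
$$p_i:=\frac{P_i(h_i)}{1+h_i^2}=R_i-\operatorname{Re}(c_ie^{ju_i})\ge R_i\min\{1,\,1-\cos\rho_i\}\ge\frac{R_i\rho_i^2}{\pi^2}. \tag{15}$$

Next we bound $R_i$ from below. Let $y_i^\circ=c_i-R_ie^{-ju_i}$. Expanding the square shows that every $y\in D_i$ satisfies
$$|y-y_i^\circ|^2\le2R_i\big(p_i+\operatorname{Re}(ye^{ju_i})\big).$$
Apply this to $y=0$ and to $y=ge^{j\alpha_i}$, which are a distance $g$ apart. We obtain
$$g^2\le4R_i\big(2p_i+g\cos(\alpha_i+u_i)\big).$$
Eliminating $R_i$ with (15) and using the Cauchy–Schwarz inequality gives
$$\langle\rho\rangle^2\le\frac{4\pi^2}{g}\,\langle p\rangle\Big(\frac{2\langle p\rangle}g+\langle\cos(\alpha+u)\rangle\Big). \tag{16}$$

With $\chi_i=u_i-\theta_i$, the definition of fleet B gives
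$$\cos(\alpha_i+u_i)=\sin\epsilon\cos\chi_i-(-1)^i\cos\epsilon\sin\chi_i.$$
Pairing consecutive terms,
$$\Big|\sum_{i=1}^{N-1}(-1)^i\sin\chi_i\Big|\le1+\sum_{i=1}^N|\chi_i-\chi_{i-1}|\le1+\sqrt{2\mathcal E}+\frac{2\pi}3<6.$$
Hence $\langle\cos(\alpha+u)\rangle\le2\epsilon+12/N$. Since $\langle p\rangle\le2.31\epsilon$ and $g\ge10$, (16) yields
$$\langle\rho\rangle\le\frac{2\pi}{\sqrt g}\Big(2.4\epsilon+\frac6N\Big)\le\frac{15.1\,\epsilon}{\sqrt g}+\frac{12}N.$$
The first factor in (12) is at most 7.3, and $\sqrt{2\mathcal E}/2\le1.3$. This gives (14). ∎

Thus, once $n$ is a large enough multiple of $k$, no certificate with $k$ subsets reaches beyond $g=O(\epsilon k^2)$ for fleet A, or $g=O(\epsilon^2k^2)$ for fleet B. The converter-wise certificate has no limit on $g$.

**Remark 1.** The proofs use the network constraint only through (6). Suppose the converters meet scalar requirements in fewer subsets than the applicable bound allows. Then some admittances $y_iI_2$ meet the same requirements and make $Y+\operatorname{diag}(y_iI_2)$ singular. No sharper test of the network can therefore validate those requirements at that frequency.

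## V. Selection of the Requirements

We now construct certificates with few subsets. By the arithmetic–geometric mean inequality, one requirement $(a,z,b)$ of a tuple in $\mathcal K(Y)$ may be replaced by $(\hat a,\hat z,\hat b)$, without leaving the cone, whenever
$$0\le\hat a\le a,\qquad\hat b\ge b,\qquad|\hat z-z|^2\le(a-\hat a)(\hat b-b). \tag{17}$$
Rounding an angle thus costs only the square of the error, provided that $a>0$. A phase requirement has $a=0$, so this slack must first be drawn from the network. The next result does so however uneven the weights are. Write $\Delta(a,z,b)=|z|^2+ab$.

**Proposition V.1 (Interpolation with passivity).** *Let $\operatorname{He}Y\succeq\lambda I$ with $\lambda>0$, and put $x^\circ=(2\lambda,1,0)$. Let $(\kappa_ix_i)\in\mathcal K(Y)$, where $\kappa_i>0$, $x_i=(a_i,z_i,b_i)$ and $\Delta(x_i)=1$. Then $\zeta_i:=\operatorname{Re}z_i+\lambda b_i>-1$. For $0<\nu<1$, the tuple*
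$$\kappa_i^{1-\nu}\big[\ell_{1-\nu}(\zeta_i)\,x_i+\ell_\nu(\zeta_i)\,x^\circ\big] \tag{18}$$
*lies in $\mathcal K(Y)$. Here $\ell_r(\cos\psi)=\sin(r\psi)/\sin\psi$ for $0<\psi<\pi$, $\ell_r(\cosh\psi)=\sinh(r\psi)/\sinh\psi$ for $\psi>0$, and $\ell_r(1)=r$.*

*Proof.* See Appendix E. ∎

**Theorem V.2 (A Fixed List of Disc Requirements).** *Let $d(Y)\ge\lambda>0$, $\Gamma\ge1$ and $0<\epsilon<\pi/2$. Suppose there is a certificate with margin $\epsilon$ that has gain requirements with limits $\gamma_i$ on a set $\mathcal I_g$, and phase requirements on its complement $\mathcal I_\phi$. Assume that $d(J_i^{-1})\ge1/(\lambda\Gamma)$ on $\mathcal I_\phi$. Then there is a certificate in which:*

1. *every converter in $\mathcal I_\phi$ has, up to a weight, one of the $K=\lceil3\pi\sqrt\Gamma/\epsilon\rceil$ disc requirements*
$$\Big(0,\;e^{2\pi jr/K},\;\frac{3\epsilon}{5\lambda\Gamma}\Big),\qquad r=1,\dots,K; \tag{19}$$
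2. *the converters in $\mathcal I_g$, if any, form at most $1+\frac2\epsilon\ln(\gamma_{\max}/\gamma_{\min})$ gain subsets.*

*Proof.* Multiply $Y$ and all $J_i$ by a unimodular constant, and every $z$ by its conjugate, so that $\operatorname{He}Y\succeq\lambda I$. The angles in (19) remain equally spaced. Apply Proposition V.1 with $\nu=\epsilon/(3\pi)$.

Consider a phase requirement with angle $\theta$. Here $\zeta_i=\cos\theta>-1$, so we may take $|\theta|<\pi$. The bracket in (18) equals $(a,e^{j(1-\nu)\theta},0)$. By concavity of the sine on $[0,\pi]$,
$$a=2\lambda\,\ell_\nu(\cos\theta)\ge2\nu\lambda.$$
Let $\hat\theta$ be the angle in (19) nearest to $(1-\nu)\theta$, and let $\hat b=3\epsilon/(5\lambda\Gamma)$. The rounding error is at most $\epsilon/(3\sqrt\Gamma)$, and
$$\frac{\epsilon^2}{9\Gamma}\le\frac{2\epsilon^2}{5\pi\Gamma}\le a\hat b.$$
By (17), we may replace the bracket by $(0,e^{j\hat\theta},\hat b)$.

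The converter meets this requirement. Indeed, $|\hat\theta-\theta|\le2\epsilon/3$, so the points of $W(e^{-j\hat\theta}J_i^{-1})$ have arguments of absolute value at most $\pi/2-\epsilon/3$. Their moduli are at least $1/(\lambda\Gamma)$. Hence
$$2\operatorname{He}(e^{-j\hat\theta}J_i^{-1})\succeq\frac{2\sin(\epsilon/3)}{\lambda\Gamma}I\succeq\frac{2\epsilon}{\pi\lambda\Gamma}I\succ\hat bI.$$

Now consider a gain requirement, for which $\zeta_i=\lambda/\gamma_i>0$. The bracket in (18) is a positive multiple of $(\gamma_i+2\mu\lambda,\mu,1/\gamma_i)$, where
$$\mu=\frac{\ell_\nu(\zeta_i)}{\ell_{1-\nu}(\zeta_i)}\le\frac{\pi\nu}{2(1-\nu)}\le\frac\epsilon5.$$
The first inequality uses $2\psi/\pi\le\sin\psi\le\psi$ on $[0,\pi/2]$ when $\zeta_i<1$, and the monotonicity of $\sinh\psi/\psi$ otherwise.

By (17), this triple may be replaced by $((1-\mu)\gamma_i,0,(1+\mu)/\gamma_i)$. That is a gain requirement with limit $\gamma_ie^{-\operatorname{artanh}\mu}\ge\gamma_ie^{-\epsilon/2}$, and reducing its first entry gives any smaller limit. Choose the limit
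$$\gamma_{\min}e^{(r-1)\epsilon/2},\qquad r=\Big\lfloor\frac2\epsilon\ln\frac{\gamma_i}{\gamma_{\min}}\Big\rfloor.$$
It lies in $(\gamma_ie^{-\epsilon},\gamma_ie^{-\epsilon/2}]$, so the converter meets it. Counting the values of $r$ completes the proof. ∎

The list (19) depends only on $\lambda$, $\Gamma$ and $\epsilon$. The topology affects only which entry is assigned to which bus. Reciprocity is not assumed, so the theorem applies to the transformed networks of [1], [3] wherever they are sectorial.

To combine the bounds, consider all systems of $n$ converters that, at a given frequency, have a sectorial network, loop gains at most $\Gamma$, and a certificate of phase requirements with margin $\epsilon$. Let $k^\star(n,\Gamma,\epsilon)$ be the least $k$ such that each of them has a certificate with at most $k$ subsets at that frequency.

**Corollary V.3 (Worst-case number of subsets).** *For $n\ge3$, $\Gamma\ge60$ and $0<\epsilon\le\pi/12$,*
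$$\frac1{900}\min\Big\{n,\frac{\sqrt\Gamma}\epsilon\Big\}\le k^\star(n,\Gamma,\epsilon)\le10\min\Big\{n,\frac{\sqrt\Gamma}\epsilon\Big\}.$$

*Proof.* The upper bound follows from Theorem V.2 and $k^\star\le n$. For the lower bound, take fleet B with $g=\Gamma/6$. Then $\epsilon/\sqrt g+1/N\le4/\min\{n,\sqrt\Gamma/\epsilon\}$. Now use (14) and $k\ge(k+1)/2$. ∎

The extensions proposed in [1] also include passivity indices. The next result covers all scalar requirements, and hence scalar passivity indices and their mixtures with gain and phase bounds. Call $Y$ *reciprocal* if $Y^T=U^*YU$ for a block-diagonal unitary $U$. Balanced RLC networks in the $dq$ frame are reciprocal, with $U=I_n\otimes\operatorname{diag}(1,-1)$.

**Proposition V.4 (General scalar requirements).** *Let $Y$ be reciprocal, with $d(Y)\ge\lambda>0$. Let $G\ge1$ and $\lambda/G\le\overline\sigma(J_i)\le\lambda G$ for all $i$. If a scalar certificate with margin $\epsilon$ exists, there is a scalar certificate with at most $C\epsilon^{-8}\sqrt G$ subsets, where $C$ is an absolute constant.*

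*Proof.* See Appendix F. ∎

The corridor is reciprocal, so Theorem IV.5 shows that the power of $G$ cannot be lowered.

## VI. Study Case

We evaluate the bounds for fleet A with $\epsilon=5^\circ$. Inequalities (9) and (10) give $E\le0.73$, $\langle P\rangle\le0.188$ and $h_N-h_0\ge0.986$. With these values, the proof of (13) yields
$$\frac1{k+1}\le2.2\left(\frac1{\sqrt g}+\frac1N\right).$$

A certificate of the same order can be written down directly. By (5), $|V_i|^2\le\frac32V^*LV$, so $V^*LV\ge\frac13\langle|V|^2\rangle$. The tuple with $(2/3,1,0)$ at interior buses and $(0,1,0)$ at the ends therefore lies in $\mathcal K(Y)$. Add one tenth of it to the certificate of Proposition III.1.

The end buses now have phase requirements with angles $\pm\arg(e^{j\pi/3}+0.1)\approx\pm55.3^\circ$. Their converters have phases $\mp145^\circ$ and meet these requirements.

Each interior bus has a multiple of $(a,e^{j\theta},0)$, with $a\ge2/33$ and $|\theta|\le0.965$. Divide $[-0.965,0.965]$ into $\lceil4\sqrt g\,\rceil$ equal intervals, and round $\theta$ to the nearest midpoint $\hat\theta$. The error is below $\sqrt{2/(33g)}$, so (17) permits the disc requirement $(0,e^{j\hat\theta},1/g)$. The converter $gI_2$ meets it because $\cos\hat\theta>1/2$.

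For large $n$, the least number of subsets at $\omega_\star$ thus lies between $0.45\sqrt g-1$ and $4\sqrt g+3$. For $g=10$, the comparison with Theorem IV.3 is as follows.

| Converters | Subsets needed with gain and phase bounds only | Subsets sufficient when discs are allowed |
|---|---|---|
| 101 | at least 76 | 15 |
| 1001 | at least 745 | 15 |

## VII. Conclusion

This paper quantified how far the partitioned criterion of [1] can be improved by refining the partition. With gain and phase bounds alone, retaining a converter-wise certificate can take one subset per converter, even when all but two converters are identical. On sectorial networks, a fixed list of disc requirements replaces any number of phase subsets that hold with a margin. For $\Gamma\ge60$ and $\epsilon\le\pi/12$, the worst-case number of subsets has order $\min\{n,\sqrt\Gamma/\epsilon\}$, and matrix multipliers do not lower this order.

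The examples are constructed worst cases, and the constants have not been optimized. The lower bounds rely on the sign constraints $A,B\succeq0$ of [1], which keep a converter compliant when its admittance is scaled down. They do not cover additional loop shifts, or the homotopy-dependent multipliers also allowed in [4], [6]. The upper bounds start from scalar requirements, and the number of subsets needed to retain a converter-wise matrix certificate remains open.

## Appendix: Proofs of the Propositions

### A. Proof of Proposition III.1

The two channels decouple, so (2) reads $\operatorname{Re}\sum_ie^{j\theta_i}\bar V_i(LV)_i\ge0$ for all $V\in\mathbb C^n$. Let $U_i=1+j\xi_i/\sqrt3$, so that $e^{j\theta_i}=U_i/\bar U_i$. Writing $V_i=U_i\psi_i$ and expanding gives
$$\sum_ie^{j\theta_i}\bar V_i(LV)_i=\frac N2\sum_{i=1}^NU_iU_{i-1}|\psi_i-\psi_{i-1}|^2+\sum_iU_i(LU)_i|\psi_i|^2.$$
We have $\operatorname{Re}(U_iU_{i-1})\ge2/3$, and $(LU)_i=0$ at interior buses. At the ends, $U_N(LU)_N=-U_0(LU)_0=2j/\sqrt3$. The real part is therefore nonnegative.

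At $\omega=u\omega_\star$, the converter is a nonzero multiple of $I_2$ with phase
$$2\arctan\frac{(r_i-1/r_i)\,u}{1+u^2}.$$
This lies between $0$ and its value $\alpha_i$ at $u=1$, where the modulus is $g$. Both $\theta_i$ and $\theta_i+\alpha_i$ lie in $[-\frac\pi2+\epsilon,\frac\pi2-\epsilon]$, so the margin holds at all frequencies. The bound on the loop gain follows from (5).

### B. Proof of Proposition IV.1

On $\mathbb C^n\cong\mathbb R^{2n}$, consider the real quadratic forms
$$Q_\tau(V)=\operatorname{Re}(V^TLV)+\sum_iS_i\big(\tau\operatorname{Re}(c_iV_i^2)-\tau^2R_i|V_i|^2\big),\qquad0\le\tau\le1.$$
A vector in the kernel of $Q_\tau$ satisfies
$$(LV)_i+S_i(\tau c_iV_i-\tau^2R_i\bar V_i)=0\qquad\forall i.$$
This says $(LV)_i=-S_iy_iV_i$, where $y_i=\tau c_i-\tau^2R_i\bar V_i/V_i$ if $V_i\ne0$, and $y_i=c_i$ otherwise. Since $|c_i|\le R_i$, for $0<\tau<1$ we have
$$|y_i-c_i|\le(1-\tau+\tau^2)R_i<R_i.$$
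By (6), $Q_\tau$ is nondegenerate for $0<\tau<1$.

The form $Q_0$ has $n$ positive and $n$ negative eigenvalues. By continuity, $Q_1$ has at most $n$ negative eigenvalues. The subspace $\mathbb R\mathbf 1+j\mathbb R^n$ has dimension $n+1$, so it contains some $V\ne0$ with $Q_1(V)\ge0$.

The sum in $Q_1$ is nonpositive, so $Q_1$ is negative definite on $j\mathbb R^n$. We can thus rescale $V$ to $\mathbf 1+jh$. The inequality $Q_1(\mathbf 1+jh)\ge0$ is (8).

### C. Proof of Proposition IV.2

The bound $h_N-h_0\ge2t-\delta$ follows from the definition of $\delta$. Since $\mathbf 1^TL\mathbf 1=1$, (5) and (8) give $h_N^2\le(L^{-1})_{NN}\,h^TLh\le4/3$. Taking $y=ge^{j\alpha_N}=-ge^{j(\pi/2-\phi)}$ in (7),
$$P_N(h_N)\ge g\big[(1-h_N^2)\sin\phi-2h_N\cos\phi\big]=g\,(t-h_N)(1+\cos\phi+h_N\sin\phi).$$
As $\phi\le\pi/3$, the last factor is at least $1/2$. Hence $P_N(h_N)\ge\frac g2(t-h_N)^+$, and by symmetry $P_0(h_0)\ge\frac g2(t+h_0)^+$.

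For real $u$ we have $u^2\ge t^2-2t(t-u)^+$. Therefore $\frac12(h_0^2+h_N^2)\ge t^2-t\delta$. Inserting these bounds in (8), with (4), gives (9). Moreover,
$$E\ge\tfrac12(h_N-h_0)^2\ge2t(h_N-h_0)-2t^2\ge2t^2-2t\delta,$$
which turns (9) into (10).

The numerical bounds follow from $g\ge10$, $\sqrt2-1\le t\le1/\sqrt3$ and $1-3t^2\le4\epsilon/\sqrt3$. The last inequality holds because $1-3t^2$ vanishes at $\epsilon=0$, and its derivative in $\epsilon$ is $3t(1+t^2)\le4/\sqrt3$.

### D. Proof of Proposition IV.4

Let $\varrho$ be the distance to $\mathcal C\cup\{u_0,u_N\}$. This set divides $[u_0,u_N]$ into at most $k+1$ gaps. Over a gap of length $l$, the integral of $\sqrt\varrho$ is $\frac{\sqrt2}3l^{3/2}$. By convexity,
$$\Big(\int_{u_0}^{u_N}\sqrt\varrho\Big)^2\ge\frac{2(u_N-u_0)^3}{9(k+1)}.$$
Let $u(\xi)$ interpolate the points $(\xi_i,u_i)$ linearly, so that $\int_{-1}^1u'^2\le\mathcal E$. By substitution and the Cauchy–Schwarz inequality, the left-hand side is at most $\mathcal E\int_{-1}^1\varrho(u(\xi))\,d\xi$.

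Since $\varrho$ is 1-Lipschitz, the mean of $\varrho(u(\xi))$ over $[\xi_{i-1},\xi_i]$ is at most
$$\tfrac12\big(\varrho(u_{i-1})+\varrho(u_i)\big)+\tfrac14|u_i-u_{i-1}|.$$
Multiply by $2/N$ and sum. Using $\varrho(u_0)=\varrho(u_N)=0$, $\varrho(u_i)\le\rho_i$ and $\sum_i|u_i-u_{i-1}|\le\sqrt{2\mathcal E}$ gives (12).

### E. Proof of Proposition V.1

*Excluded requirements.* Choose $v\ne0$ such that $w=Yv$ is supported on bus $i$. Then $\operatorname{Re}(v_i^*w_i)=\operatorname{Re}(v^*Yv)>0$, and the other buses contribute nonpositive terms to (2). Hence no tuple in $\mathcal K(Y)$ contains a nonzero requirement $(a,z,0)$ with $z$ real and $z\le0$. Since $|z_i|\le1$, this proves $\zeta_i>-1$.

*Inversion.* For scalar tuples with all $\Delta(x_i)>0$, we claim that
$$(x_i)\in\mathcal K(Y)\ \Longrightarrow\ \big(x_i/\Delta(x_i)\big)\in\mathcal K(Y^T). \tag{20}$$
Let $\Pi$ be the Hermitian matrix of $\sum_iq_{x_i}(v_i,w_i)$. It has $2n$ positive and $2n$ negative eigenvalues. By increasing all $b_i$ slightly and then passing to the limit, we may assume that $\Pi$ is positive definite on the graph $\{(v,Yv)\}$.

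For any $v$, the vector $p=(-Y^*\bar v,\bar v)$ is orthogonal to this graph, so $\Pi^{-1}p$ is $\Pi$-orthogonal to it. It follows that $p^*\Pi^{-1}p\le0$, since otherwise $\Pi$ would be positive definite on a subspace of dimension $2n+1$. The blocks of $-\Pi^{-1}$ are
$$\frac1{\Delta(x_i)}\begin{bmatrix}b_i&-z_i\\-\bar z_i&-a_i\end{bmatrix}\otimes I_2.$$
Thus $-p^*\Pi^{-1}p=\sum_iq_{x_i}\big(v_i,(Y^Tv)_i\big)/\Delta(x_i)$, which proves (20).

*Interpolation.* The constant tuple $x^\circ$ lies in $\mathcal K(Y)$. When $\Delta(x_i)=1$, we have
$$\Delta(\beta_1x_i+\beta_2x^\circ)=\beta_1^2+2\zeta_i\beta_1\beta_2+\beta_2^2,$$
which is positive for $\beta_1,\beta_2>0$. For $\tau>0$, apply (20) to $(\kappa_ix_i)$ and to $\tau x^\circ$, add the results, and apply (20) again. This shows that the tuple
$$\frac{\kappa_i\tau\,(\tau x_i+\kappa_ix^\circ)}{\tau^2+2\zeta_i\kappa_i\tau+\kappa_i^2}$$
lies in $\mathcal K(Y)$. So does its integral against $\pi^{-1}\sin(\pi\nu)\,\tau^{-1-\nu}d\tau$ over $(0,\infty)$. After rescaling $\tau$ by $\kappa_i$, this integral equals (18), by the classical formula
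$$\int_0^\infty\frac{\tau^{\pm r}\,d\tau}{\tau^2+2\zeta\tau+1}=\frac{\pi\,\ell_r(\zeta)}{\sin(\pi r)},\qquad0<r<1,\quad\zeta>-1.$$

### F. Proof of Proposition V.4

*Normalization.* Scale and rotate so that $\lambda=1$ and $\operatorname{He}Y\succeq I$. By the first step of Appendix E, every requirement of the certificate has $\Delta>0$. Write it as $\kappa_ix_i$ with $\Delta(x_i)=1$.

By reciprocity, $\mathcal K(Y)$ and $\mathcal K(Y^T)$ contain the same scalar tuples. Averaging with (20) therefore replaces $\kappa_i$ by $(\kappa_i+1/\kappa_i)/2$. Iterating and passing to the limit, we may take all $\kappa_i=1$.

Put $\mu=\sin\epsilon$ and add $\frac\mu2x^\circ$ to every requirement. Omitting the index, $x=(a,z,b)$ becomes $x'=(a',z',b)=(a+\mu,z+\mu/2,b)$.

If $a>4G$, then $b\le1/a$ and $|z'|\le3/2$, so (17) permits $(a/2,0,6/a)$ in place of $x'$. This is a gain requirement with limit above $1.1G$. All such converters can share the limit $1.1G$, and we assume $a\le4G$ from now on.

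*Slack at the converter.* Let $F=F_x(J)$, so that $F\preceq6GI$. By (3), $F\succeq\mu(aI+bJ^*J)$ and
$$v^*Fv\ge2\mu\big(\sqrt{ab}+|z|\big)|v^*Jv|\ge2\mu|v^*Jv|.$$
The norm of a matrix is at most twice its numerical radius. Hence $\overline\sigma(F^{-1/2}JF^{-1/2})\le1/\mu$, which gives $J^*J\preceq6GF/\mu^2$.

Let $a_*$ and $b_*$ be the largest integer powers of two not exceeding $a+1$ and $b+1/G$, respectively. With $\eta=\mu^2/96$, the preceding bounds give
$$F_{x'}(J)\succeq\tfrac12F+\mu I\succeq4\eta\,(a_*I+b_*J^*J).$$

*Rounding.* Choose $\hat a\in\eta a_*\mathbb Z$, $\hat b\in\eta b_*\mathbb Z$ and $\hat z\in\eta\sqrt{a_*b_*}\,(\mathbb Z+j\mathbb Z)$ such that
$$\eta a_*\le a'-\hat a\le2\eta a_*,\qquad\eta b_*\le\hat b-b\le2\eta b_*,\qquad|\hat z-z'|\le\eta\sqrt{a_*b_*}.$$
Since $a'\ge\mu a_*$, we have $\hat a\ge0$, and (17) holds. The rounding lowers $F_{x'}(J)$ by at most $3\eta(a_*I+b_*J^*J)$, so the converter meets the new requirement.

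*Counting.* Fix $a_*$ and $b_*$. Each of $\hat a$ and $\hat b$ takes $O(1/\eta)$ values. Since $1-|z|\le\sqrt{ab}\le2\sqrt{a_*b_*}$, the point $\hat z$ lies within $3\sqrt{a_*b_*}$ of the unit circle centered at $\mu/2$. It therefore takes $O\big(\eta^{-2}(1+(a_*b_*)^{-1/2})\big)$ values.

If $b>0$, then $F\succ0$ means $\overline\sigma(J-\bar zI/b)<1/b$. This gives $b<2/\overline\sigma(J)\le2G$. Hence $1\le a_*\le5G$ and $1/(2G)\le b_*\le3G$. Summing over these powers of two gives
$$O\big(\eta^{-4}(\ln^2(2G)+\sqrt G)\big)=O\big(\epsilon^{-8}\sqrt G\big)$$
requirements in total.
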